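# A Short Proof of the Block Thresholding Rate under Random Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chicken showed that the James-Stein block thresholding estimator, applied to randomly placed data as if they were equispaced, has risk $O(n^{-2\alpha/(2\alpha+1)})$ over the intersection of a Besov ball ($p\ge2$) and a Hölder ball. The noise is Gaussian, and the design consists of renewal times or order statistics subject to moment conditions. We derive both cases from one elementary inequality for a fixed design, without an oracle inequality or Stein's identity. As in Chicken's model, the nominal sample size $n$ is a power of 2. All other $n$ are covered when the Besov norm is the classical one and the wavelet has more than $\alpha$ vanishing moments.

## 1 Introduction

The cheapest way to use the discrete wavelet transform (DWT) with a random design is to sort the data and ignore their spacing. Cai and Brown (1999) showed that, for a uniform design and term-by-term thresholding, this comes within a logarithmic factor of the minimax rate over Hölder classes. For equispaced data, block thresholding removes the logarithm (Hall et al., 1999; Cai, 1999). Chicken (n.d.) states two theorems that remove it for random designs; see also Chicken (2003, 2007).

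The standard tool for this estimator is the oracle inequality of Cai (1999), which rests on Stein's unbiased risk formula. Chesneau et al. (2010) analyze the same rule for general noise, and theirs is the closest argument to our Lemma 1. Their condition (A2), however, concerns the noise above *half* the threshold. At Cai's threshold, a Chernoff bound at that level is far too weak to give the rate. Chesneau (2007) treats random designs with a different estimator, using the inequalities of Talagrand and Borell.

The proof below uses none of these results. It is shorter for the following reasons.

- The James-Stein rule is handled by the triangle inequality. Only the excess of the noise over the *full* threshold appears, so one Chernoff bound works at Cai's constant.
- The estimator is compared with the mean of the unthresholded data. The effect of the design on the coefficients is then one application of Bessel's inequality.
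- Reflection affects a bounded number of relevant blocks per level, and these are simply counted. Neither smoothness of the reflected function nor independence of the reflected noise is needed.
- Both sampling schemes reduce to one second-moment estimate.

Several ingredients are borrowed. Controlling the design error by Hölder continuity is the idea of Cai and Brown (1999). Deterministic bounds for threshold rules go back at least to Donoho (1995) and Delyon and Juditsky (1996). Counting the wavelets near a singularity is standard. Chicken's poster contains no proofs, and I have not had access to the text of the two journal papers, so the comparison above is with the other works cited.

## 2 Model

We observe
$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,N,$$
where $0\le x_1\le\dots\le x_N\le1$ and $\sigma>0$ is known. Given the design, the $\varepsilon_i$ are iid standard normal. The design is of one of two kinds.

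- *Random process.* The $x_i$ are the partial sums $S_i=X_1+\dots+X_i$ of iid positive variables with mean $1/n$, and $N$ is the number of these sums in $[0,1]$.
- *Random placement.* Here $N=n$, and the $x_i$ are the order statistics $X_{(i)}$ of $n$ random points in $[0,1]$.

Following Section 2 of Chicken (n.d.), we take $n$ to be a power of 2, except in Theorem 3. The random count $N$ is unrestricted.

## 3 Wavelets and the Estimator

Let $\phi$ and $\psi$ be orthonormal father and mother wavelets supported in $[-A,A]$, where $A\ge1$ is an integer. As usual, $\int\psi=0$ and $\sum_k\phi(\cdot-k)=1$ almost everywhere. Their periodized dilates and translates on $[0,1]$ are $\phi_{jk}$ and $\psi_{jk}$, $1\le k\le2^j$. The coarsest level $j_0$ is fixed.

Let $m=2^J$ be the least power of 2 with $m\ge N$, and put $b=N/m\in(\frac12,1]$. Extend the data by reflection, $y_{N+i}=y_{N+1-i}$ for $1\le i\le m-N$. The DWT returns the coefficients $\tilde\xi_{j_0k}$ and $\tilde\theta_{jk}$, $j_0\le j<J$, of
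$$\tilde g=m^{-1/2}\sum_{i=1}^m y_i\phi_{Ji}.$$

Split each level into blocks $B$ of $L$ consecutive indices, the last possibly shorter. Replace each vector $\tilde\theta_B$ by $\eta(\tilde\theta_B)$, where
$$\eta(v)=\Big(1-\frac{t^2}{|v|^2}\Big)_+v,\qquad t^2=\frac{\lambda L\sigma^2}{m},$$
and $|\cdot|$ is the Euclidean norm. Here $\lambda=4.50524\ldots$ is Cai's constant, the larger root of $\lambda-\log\lambda=3$. The length $L$ may be any positive integer with $|L-\log m|\le2$, which allows $\log m$ or $\log N$ rounded either way.

The inverse DWT gives a function $\hat g$. The original data occupy $[0,b]$, so the estimator is
$$\hat f(x)=\hat g(bx),\qquad 0\le x\le1.$$
If $J\le j_0$, nothing is thresholded. If $N=0$, put $\hat f=0$.

## 4 Function Spaces

Throughout, $\alpha>0$, $2\le p\le\infty$, $1\le q\le\infty$, $0<M<\infty$, and
$$s=\frac{2\alpha}{2\alpha+1}\in(0,1).$$
The Hölder ball $\Lambda^s(M)$ consists of the functions on $[0,1]$ with $|f|\le M$ and $|f(x)-f(x')|\le M|x-x'|^s$. The Besov ball $B^\alpha_{p,q}(M)$ consists of those whose coefficients $\xi_{j_0k}=\langle f,\phi_{j_0k}\rangle$ and $\theta_{jk}=\langle f,\psi_{jk}\rangle$ satisfy
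$$\|\xi_{j_0\cdot}\|_p+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_{j\ge j_0}\Big\|_q\le M.$$
Chicken's class is $F^\alpha_{p,q}(M)=B^\alpha_{p,q}(M)\cap\Lambda^s(M)$.

Since $p\ge2$, Hölder's inequality gives
$$\|\theta_{j\cdot}\|_2\le2^{j(1/2-1/p)}\|\theta_{j\cdot}\|_p\le M2^{-\alpha j},\qquad j\ge j_0.\tag{1}$$
This is all that we use of the Besov condition. Constants $C$ may depend on the wavelet and the fixed parameters, but not on $n$, $f$ or the realized design.

## 5 Rates of Convergence

**Theorem 1** *In the random process scheme, suppose that $EX_i=1/n$ and $\operatorname{var}X_i\le c/n^2$, with $n$ a power of 2. Then*
$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.$$
*The same bound holds, uniformly in $T\ge0$, when the observation interval is $(T,T+1]$, translated to the unit interval.*

**Theorem 2** *In the random placement scheme, with $n$ a power of 2, suppose that for all $i$,*
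$$|EX_{(i)}-i/(n+1)|\le c/\sqrt n\quad\text{and}\quad\operatorname{var}X_{(i)}\le c/n.$$
*Then*
$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

These are the two theorems of Chicken (n.d.), with fewer hypotheses. We do not need the restriction $\frac12\le\alpha\le r$, where $r$ is the number of vanishing moments of $\psi$. In Theorem 2 the points need not be iid or have a bounded density. Both theorems follow from one bound.

**Proposition 1** *Let $n$ be a power of 2 and $f\in F^\alpha_{p,q}(M)$. For a nonrandom design $x_1,\dots,x_N$, put*
$$D^2=\Big(1-\frac Nn\Big)^2+\frac1n\sum_{i=1}^N\Big(x_i-\frac in\Big)^2.$$
*Then $E\|\hat f-f\|_2^2\le C\big(n^{-s}+\min(D^2,1)^s\big)$.*

When $n$ is not a power of 2, the DWT sees a nondyadic dilate of $f$. We then use the Besov space in its classical form, which does not depend on a basis.

**Theorem 3** *Let $B^\alpha_{p,q}(M)$ be the ball of the classical Besov norm, defined by moduli of smoothness, and let $\psi$ have $r>\alpha$ vanishing moments. Then Proposition 1 and Theorem 1 hold for all real $n\ge1$, and Theorem 2 holds for all integers $n\ge1$.*

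Chicken takes the coefficient definition from Meyer (1990). Meyer's hypothesis is that the wavelets are $C^R$ for an integer $R>\alpha$. Under it, $\psi$ has more than $\alpha$ vanishing moments, and the coefficient norm is equivalent to the classical periodic norm. For such wavelets, Theorem 3 therefore covers the class of Section 4 for every $n$. No claim is made for nondyadic $n$ and the coefficient ball of a rougher wavelet.

## 6 Proofs

### 6.1 One Block

**Lemma 1** *For all $\beta,z\in\mathbb R^d$,*
$$|\eta(\beta+z)-\beta|\le t+|z|.\tag{2}$$
*If $d\le L$ and $z$ has iid $N(0,\sigma^2/m)$ coordinates, then*
$$E|\eta(\beta+z)-\beta|^2\le18|\beta|^2+24\sigma^2e^{-L}/m.\tag{3}$$

*Proof.* If $|v|\le t$, then $\eta(v)=0$. Otherwise $|\eta(v)-v|=t^2/|v|$ and $|\eta(v)|=(|v|-t)(1+t/|v|)$. In both cases,
$$|\eta(v)-v|\le t,\qquad|\eta(v)|\le2(|v|-t)_+.$$
The first bound gives (2). The second gives $|\eta(\beta+z)-\beta|\le3|\beta|+2(|z|-t)_+$, and so
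$$|\eta(\beta+z)-\beta|^2\le18|\beta|^2+8(|z|^2-t^2)_+.$$
Put $\tau=(1-1/\lambda)/2>1/3$. Then $x_+\le3e^{\tau x}$ for all real $x$, and $Ee^{\tau\chi_d^2}=\lambda^{d/2}$. Hence
$$\frac m{\sigma^2}E(|z|^2-t^2)_+=E(\chi^2_d-\lambda L)_+\le3\lambda^{L/2}e^{-(\lambda-1)L/2}=3e^{-L}.\qquad\square$$

### 6.2 Fixed Designs

*Proof of Proposition 1.* Thresholding does not increase norms, so $E\|\hat f\|_2^2\le2(M^2+\sigma^2)$ and the risk is bounded. We may therefore assume that $D\le\frac12$ and that $n$ is large. Then $a=m/n$ lies in $[\frac12,3)$.

Extend $f$ by the constant $f(1)$ to the right of 1, and put
$$h(u)=f(au),\qquad\mu_i=Ey_i,\qquad g=E\tilde g=m^{-1/2}\sum_i\mu_i\phi_{Ji}.$$
(For Theorem 2, simply $a=b=1$ and $h=f$.) Write $\|\cdot\|$ for the norm of $L^2[0,b]$. On $[0,b]$ we have $|au-u/b|\le|N/n-1|\le D$. Thus
$$\|\hat f-f\|_2=b^{-1/2}\|\hat g-f(\cdot/b)\|\le\sqrt2\,\big(\|\hat g-g\|+\|g-h\|+MD^s\big).\tag{4}$$

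**Step 1: the design error.** The functions $m^{-1/2}\phi_{Ji}$ sum to 1, and at most $2A+1$ of them are nonzero at any point. By Cauchy-Schwarz,
$$\|g-h\|^2\le\frac{2A+1}m\sum_{i=1}^m\int_0^b(\mu_i-h)^2\phi_{Ji}^2.$$
If $A\le i\le N-A$, then $|au-i/n|\le A/n$ on the support of $\phi_{Ji}$, so the integral is at most $M^2(|x_i-i/n|+A/n)^{2s}$. At most $4A$ other indices contribute, each at most $4M^2$. By concavity of $x\mapsto x^s$,
$$\|g-h\|^2\le C(D^{2s}+n^{-s}).\tag{5}$$

**Step 2: sorting the blocks.** Write $\tilde\theta_{jk}=\beta_{jk}+z_{jk}$, where
$$\beta_{jk}=\langle g,\psi_{jk}\rangle,\qquad z_{jk}=m^{-1/2}\sum_i\langle\phi_{Ji},\psi_{jk}\rangle(y_i-\mu_i).$$
The DWT is orthogonal and each observation is used at most twice. So every $\tilde\theta_{jk}$ and $\tilde\xi_{j_0k}$ has variance at most $2\sigma^2/m$.

View $[0,1]$ as a circle, and let $I_{jk}$ be the closed arc with center $k2^{-j}$ and radius $2A2^{-j}$. It contains the support of $\psi_{jk}$, and every $i/m$ with $\langle\phi_{Ji},\psi_{jk}\rangle\ne0$. Put $b'=\min(b,1/a)$ and $\ell=\lceil(1-s)\log_2n\rceil$. Then $\ell>j_0$, since $n$ is large, and
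$$2^\ell/n\le2n^{-s},\qquad2^{-2\alpha\ell}\le n^{-s}.$$

Call a block *exceptional* if its level is below $\ell$, or if one of its arcs contains $0$, $b'$ or $b$. At most $3(4A+1)$ arcs per level contain one of these points. Hence there are at most $2^\ell/L+CJ$ exceptional blocks.

Consecutive arcs overlap, so the arcs of any other block all lie in one of $(0,b')$, $(b',b)$ and $(b,1)$. Call the block *ordinary* in the first two cases. In the third case its wavelets vanish on $[0,b]$ and may be dropped. Parseval's identity for the remaining terms gives
$$E\|\hat g-g\|^2\le\frac{2^{j_0+1}\sigma^2}m+\sum_{B\text{ exceptional or ordinary}}E|\eta(\beta_B+z_B)-\beta_B|^2.$$

**Step 3: summing.** By (2), each exceptional block contributes at most $2t^2+4L\sigma^2/m\le CL/n$. Their total is at most $C(2^\ell+JL)/n\le Cn^{-s}$.

An ordinary block involves only $y_1,\dots,y_N$. By orthogonality, $z_B$ then has iid $N(0,\sigma^2/m)$ coordinates, and (3) applies. There are fewer than $m$ blocks, and $e^{-L}\le C/n$. Writing $\sum'$ for the sum over indices in ordinary blocks, we obtain
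$$E\|\hat g-g\|^2\le Cn^{-s}+18\sum\nolimits'\beta_{jk}^2\le Cn^{-s}+36\|g-h\|^2+36\sum\nolimits'\langle h,\psi_{jk}\rangle^2.\tag{6}$$
The last step is Bessel's inequality, since these $\psi_{jk}$ are orthonormal in $L^2[0,b]$.

If $I_{jk}\subset(b',b)$, then $h$ is constant on $I_{jk}$ and $\langle h,\psi_{jk}\rangle=0$. If $I_{jk}\subset(0,b')$, put $\nu=2^j/a$. Then $A\le k\le\nu-A$ and
$$\langle h,\psi_{jk}\rangle=a^{-1/2}\int_0^1f(x)\,\nu^{1/2}\psi(\nu x-k)\,dx.\tag{7}$$
Because $n$ is a power of 2, $\nu=2^{j'}$ with $|j'-j|\le1$, and this integral is $\theta_{j'k}$. By (1),
$$\sum\nolimits'\langle h,\psi_{jk}\rangle^2\le C\sum_{j\ge\ell}2^{-2\alpha j}\le Cn^{-s}.$$
Together with (4), (5) and (6), this proves the proposition. $\square$

### 6.3 Random Designs

Condition on the design and apply Proposition 1. By Jensen's inequality, it remains only to show that
$$E\min(D^2,1)\le C/n.\tag{8}$$

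*Proof of Theorem 1.* Put $x_0=0$ and $x_i=S_i$ for all $i\ge1$. Let
$$W=\max_{0\le i\le\lceil2n\rceil}|x_i-i/n|.$$
If $W<1$, then $x_{\lceil2n\rceil}>1$, so $N<2n$. In that case $x_N\le1<x_{N+1}$ gives $|1-N/n|\le W+1/n$, and $D^2\le(W+1/n)^2+2W^2$. Hence, for every value of $W$,
$$\min(D^2,1)\le4\min(W^2,1)+2/n^2.\tag{9}$$
Doob's $L^2$ maximal inequality gives $EW^2\le4\operatorname{var}S_{\lceil2n\rceil}\le12c/n$, and (8) follows.

For the interval $(T,T+1]$, let $x_1<x_2<\cdots$ be the arrival times after $T$, measured from $T$. Inequality (9) is unchanged. The gaps after $x_1$ are iid copies of $X_1$, so $W\le x_1+1/n+W'$ with $EW'^2\le12c/n$. Lorden's (1970) bound for the overshoot of a random walk states that $Ex_1\le EX_1^2/EX_1$, which is at most $(1+c)/n$. Since $\min(x_1^2,1)\le x_1$, (8) follows again. $\square$

*Proof of Theorem 2.* Here $N=n$, and
$$E(X_{(i)}-i/n)^2\le c/n+(c/\sqrt n+1/n)^2\le C/n.$$
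Averaging over $i$ gives (8). $\square$

### 6.4 Other Values of $n$

*Proof of Theorem 3.* The Besov condition and the dyadic form of $n$ were used only after (7). Put $w_k(x)=\nu^{1/2}\psi(\nu x-k)$. It suffices to show, for every real $\nu\ge1$, that
$$\sum_{A\le k\le\nu-A}\langle f,w_k\rangle^2\le C\nu^{-2\alpha}.\tag{10}$$

Since $p\ge2$ and $r>\alpha$, the $r$th $L^2$ modulus of smoothness satisfies $\omega_r(f,\delta)_2\le C\delta^\alpha$. By the equivalence of this modulus with the $K$-functional (DeVore and Lorentz, 1993, Chapter 6), there is an $f_\nu$ in the Sobolev space $W_2^r[0,1]$ with
$$\|f-f_\nu\|_2+\nu^{-r}\|f_\nu^{(r)}\|_2\le C\omega_r(f,1/\nu)_2\le C\nu^{-\alpha}.$$
The $w_k$ are orthonormal, so Bessel's inequality gives (10) for $f-f_\nu$.

The vanishing moments imply that $\psi=\Psi^{(r)}$ for a bounded $\Psi$ supported in $[-A,A]$. Integrating by parts $r$ times and applying Cauchy-Schwarz,
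$$\langle f_\nu,w_k\rangle^2\le\nu^{-2r}\|\Psi\|_2^2\int_{|\nu x-k|\le A}|f_\nu^{(r)}(x)|^2\,dx.$$
Each point lies in at most $2A+1$ of these intervals. Summing over $k$ gives (10) for $f_\nu$, and hence for $f$. $\square$

## 7 Conclusions

- Chicken's two theorems follow from one fixed-design inequality and the moment bound (8).
- The James-Stein rule enters only through $|\eta(v)|\le|v|$, $|\eta(v)-v|\le t$ and $|\eta(v)|\le2(|v|-t)_+$.
- For dyadic $n$, the proof covers every $\alpha>0$ and every compactly supported orthonormal wavelet. For other $n$, it covers classical Besov balls when $\psi$ has more than $\alpha$ vanishing moments.

## References

Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

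Chesneau, C. (2007). Wavelet block thresholding for samples with random design: A minimax approach under the $L^p$ risk. *Electron. J. Statist.* **1** 331–346.

Chesneau, C., Fadili, J. and Starck, J.-L. (2010). Stein block thresholding for image denoising. *Appl. Comput. Harmon. Anal.* **28** 67–88. arXiv:0809.3486.

Chicken, E. (n.d.). Nonparametric regression with random sampling. Poster, Department of Statistics, Florida State University.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. (2007). Nonparametric regression with sample design following a random process. *Comm. Statist. Theory Methods* **36** 1915–1936.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation.* Springer, Berlin.

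Donoho, D. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** 613–627.

Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9** 33–49.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Meyer, Y. (1990). *Ondelettes et Opérateurs: I. Ondelettes.* Hermann, Paris.
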